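# ERROR BOUNDS FOR CONTROL CONSTRAINED SINGULARLY PERTURBED LINEAR-QUADRATIC PROBLEMS WITH UNDAMPED FAST MODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howe and Parpas enclosed the optimal value of a box constrained, singularly perturbed linear-quadratic problem between two bounds that differ by $O(\epsilon)$, provided that the fast matrix is negative definite. We extend the enclosure to systems with smooth data whose fast part splits smoothly into damped modes and undamped oscillations with $d$ independent frequencies. For a time-invariant fast part this only requires the fast motions to be bounded, which is also necessary for the value to stay bounded from every initial state when the state weight is positive definite. The gap between the bounds is $O(\epsilon^2)$ for $d=0$, which includes the original setting, and for one non-vanishing frequency. With the other data fixed, for almost every constant frequency vector the gap is $O(\epsilon^2)$ if $d=2$ and $O(\epsilon^{1+3/d}|\log\epsilon|^8)$ if $d\ge3$. In the same sense, the error of the reduced value is $O(\epsilon)$ if $d\le4$ and $O(\epsilon^{1/2+5/(2d)}|\log\epsilon|^4)$ if $d\ge5$. Examples show that none of these powers of $\epsilon$ can be raised.

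## 1. Introduction.

The optimal value $V(\epsilon)$ of a singularly perturbed optimal control problem is usually approximated by the value $\bar V$ of a reduced problem. For linear-quadratic problems with box constraints, Howe and Parpas [11] turned this approximation into an enclosure. From one solution of the reduced problem and the duality theory of [1], [6], they built bounds with

$$\chi_l(\epsilon)\le V(\epsilon)\le\chi_u(\epsilon),\qquad \chi_u(\epsilon)-\chi_l(\epsilon)=O(\epsilon).\tag{1}$$

Their sequel [12] reaches any order in $\epsilon$ for unconstrained controls. Both papers assume that the fast matrix is negative definite.

In this paper, we allow undamped fast modes and determine the order of the gap. An undamped mode keeps its energy and responds to resonant controls, so the reduced problem must be formed by averaging over $d$ fast phases. Saturation of the control then creates all integer combinations of the frequencies, and hence small divisors. Nevertheless, for every $d$ and almost every constant frequency vector, the gap is of smaller order than in (1). Its best exponent is $\min\{2,1+3/d\}$. The best exponent for $V(\epsilon)-\bar V$ is $\min\{1,1/2+5/(2d)\}$, so the classical estimate $V(\epsilon)-\bar V=O(\epsilon)$ fails in general for $d\ge6$.

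Averaged problems with phase-dependent controls are well known; see Chaplais [7], Bombrun and Pomet [4] and, for general fast dynamics, Gaitsgory [10]. The principle that the loss of optimality is the square of the averaging error appears in [7] for periodic systems and in [3] for window averages. Our result for $d\le1$ is a two-sided, constrained version of it. The main new contribution concerns $d\ge2$. Bright [5] states an $O(\epsilon)$ averaging bound for sums of periodic inclusions and applies it to control systems. When one constrained control drives several oscillators, the velocity set need not be a sum of periodic sets, and Theorem 2 shows that such a bound can fail.

Our estimates draw on discrepancy theory. Beck [2] studied torus lines with a fixed starting point and a typical direction. Dolgopyat and Fayad [8] related the discrepancy of convex bodies to short lattice vectors, averaging over the starting point and the size of the body; our lower bounds use these devices. Rates for quasi-periodic averages are applied to Hamilton–Jacobi equations in [14]. Our integrands also depend on slow time, and this dependence is what produces the extremal examples.

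**1.1. Formulation of the primal problem.** Let $z=(z_1,z_2)\in\mathbb R^m\times\mathbb R^n$ and $\epsilon\in(0,\epsilon^*]$. As in [11], $V(\epsilon)$ is the value of

$$(\mathbf P)\quad\begin{cases}\text{minimise}& J(u)=\frac12\int_0^1(z^TQz+u^TRu)\,dt+\frac12z(1)^T\Pi z(1),\\ \text{subject to}&\dot z_1=A_{11}z_1+A_{12}z_2+b_1u,\\ &\epsilon\dot z_2=A_{21}z_1+A_{22}z_2+\epsilon b_2u,\\ &z(0)=z_0,\qquad \alpha(t)\le u(t)\le\beta(t)\ \text{ componentwise}.\end{cases}$$

A superscript $0$ denotes evaluation at $\epsilon=0$. We assume the following.

(A) All matrices are smooth in $(t,\epsilon)\in[0,1]\times[0,\epsilon^*]$, and $\alpha\le\beta$ are smooth.

(B) $R$ is diagonal and positive definite. The matrices $Q$ and $\Pi=\operatorname{diag}(\Pi_{11}(\epsilon),\epsilon\Pi_{22}(\epsilon))$ are symmetric and positive semi-definite.

The dynamics can then be written, with $\mathsf B$ smooth, as

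$$\dot z=\big(\epsilon^{-1}\mathsf A(t)+\mathsf B(t,\epsilon)\big)z+bu,\qquad \mathsf A=\begin{bmatrix}0&0\\A_{21}^0&A_{22}^0\end{bmatrix},\quad b=\begin{bmatrix}b_1\\b_2\end{bmatrix}.\tag{2}$$

The next assumption replaces negative definiteness of $A_{22}$.

(C) For some $d\ge0$ there are a smooth invertible matrix $S(t)$, a smooth map $\omega:[0,1]\to\mathbb R^d$, and commuting real skew-symmetric $n_0\times n_0$ matrices $\Lambda_j$ with $e^{2\pi\Lambda_j}=I$, such that

$$S^{-1}\mathsf AS=\operatorname{diag}\Big(\sum_{j=1}^d\omega_j(t)\Lambda_j,\ A_s(t)\Big).\tag{3}$$

The block $A_s(t)$, if present, has eigenvalues with negative real parts. For each $k\in\mathbb Z^d\setminus\{0\}$, we have $k\cdot\omega(t)\ne0$ for almost every $t$.

Remark 1. *If $A_{22}$ is negative definite, then (C) holds with $d=0$, $A_s=A_{22}^0$ and $S=\begin{bmatrix}I&0\\-(A_{22}^0)^{-1}A_{21}^0&I\end{bmatrix}$.*

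Remark 2. *If $\mathsf A$ is constant and $\sup_{s\ge0}\|e^{s\mathsf A}\|<\infty$, then (C) holds. Indeed, the eigenvalues on the imaginary axis are semisimple. Use the real Jordan form, and let $\omega_1,\dots,\omega_d$ be a $\mathbb Z$-basis of the group generated by their imaginary parts.*

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $\Gamma(\theta)=\exp\sum_j\theta_j\Lambda_j$, an orthogonal matrix. Split $S=[E\ \ E']$ according to (3), let $W$ consist of the first $n_0$ rows of $S^{-1}$, and put $P=[I_m\ \ 0]$. Then

$$PE'(t)=0,\qquad PE(t)\Gamma(\theta)=PE(t)\quad\text{for all }t,\theta.\tag{4}$$

To see this, note that $P\mathsf A=0$ gives $PE'A_s=0$ and $PE(t)\Gamma(s\omega(t))=PE(t)$ for all real $s$. The line $\mathbb R\omega(t)$ is dense in $\mathbb T^d$ for almost every $t$, and continuity gives (4).

When we *vary the frequencies*, we fix $S,\Lambda_j,A_s,\mathsf B,b,Q,R,\Pi,\alpha,\beta,z_0$ and define $\mathsf A$ by (3). By (4), the problem keeps the form $\mathbf P$.

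## 2. Statement of main results.

**2.1. Formulation of the reduced problem and the bounds.** For a function $F(t,\theta)$, let $\langle F\rangle$ be its mean over $\mathbb T^d$, and put $\tilde F=F-\langle F\rangle$. If $d=0$, then $\tilde F=0$. Define

$$\mathcal A=\Gamma^TW(\mathsf B^0E-\dot E)\Gamma,\quad \mathcal B=\Gamma^TWb^0,\quad \mathcal Q=\Gamma^TE^TQ^0E\Gamma,\quad \bar\Pi=E(1)^T\Pi^0E(1).\tag{5}$$

Let $\bar V$ be the value of the following problem, whose control is $v\in L^2([0,1]\times\mathbb T^d)$:

$$(\bar{\mathbf P})\quad\begin{cases}\text{minimise}&\frac12\int_0^1\langle x^T\mathcal Qx+v^TR^0v\rangle\,dt+\frac12x(1)^T\bar\Pi x(1),\\ \text{subject to}&\dot x=\langle\mathcal Ax+\mathcal Bv\rangle,\quad x(0)=W(0)z_0,\quad \alpha(t)\le v(t,\theta)\le\beta(t).\end{cases}$$

This problem involves neither $\epsilon$ nor $\omega$. Its cost is strongly convex in $v$, with gradient $R^0v+\mathcal B^Tp$, where $p$ is the co-state below. Its unique solution is therefore characterised by

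$$\dot p=-\langle\mathcal A^Tp+\mathcal Qx\rangle,\quad p(1)=\bar\Pi x(1),\qquad v=\operatorname{sat}\big((R^0)^{-1}\sigma\big),\quad\sigma=-\mathcal B^Tp.\tag{6}$$

Here $\operatorname{sat}$ is the projection onto the box $[\alpha(t),\beta(t)]$. From now on $x,p,v$ denote this solution. The functions $x$ and $p$ are $C^1$.

Put
$$\theta_\epsilon(t)=\frac1\epsilon\int_0^t\omega(s)\,ds,\qquad u_\epsilon(t)=v(t,\theta_\epsilon(t)).$$
Let $z_\epsilon$ be the state of $\mathbf P$ under $u_\epsilon$, and let

$$\dot q_\epsilon=-(\epsilon^{-1}\mathsf A+\mathsf B)^Tq_\epsilon-Qz_\epsilon,\qquad q_\epsilon(1)=\Pi z_\epsilon(1),\qquad\sigma_\epsilon=-b^Tq_\epsilon.\tag{7}$$

With $h(y)=\max_{\alpha\le u\le\beta}(y^Tu-\frac12u^TRu)$, the bounds are

$$\begin{aligned}\chi_u&=J(u_\epsilon),\\ \chi_l&=q_\epsilon(0)^Tz_0-\int_0^1\Big(\tfrac12z_\epsilon^TQz_\epsilon+h(\sigma_\epsilon)\Big)dt-\tfrac12z_\epsilon(1)^T\Pi z_\epsilon(1).\end{aligned}\tag{8}$$

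We write $\mathcal G(\epsilon)=\chi_u(\epsilon)-\chi_l(\epsilon)$ for the gap.

Remark 3. *In the setting of Remark 1, $\bar{\mathbf P}$ is the reduced problem of [11], and (8) gives exactly the bounds of [11, Theorem 2]. The dual variables there are $\boldsymbol\rho=Qz_\epsilon$ and $I^\epsilon\hat\gamma=-q_\epsilon$.*

**2.2. Main results.** All asymptotic statements refer to $\epsilon\to0$.

THEOREM 1. *Assume (A)–(C).*

*(a) We have $\chi_l(\epsilon)\le V(\epsilon)\le\chi_u(\epsilon)$ for every $\epsilon\in(0,\epsilon^*]$, and both bounds converge to $\bar V$.*

*(b) If $d=0$, or if $d=1$ and $\omega$ has no zero, then $\mathcal G(\epsilon)=O(\epsilon^2)$ and $V(\epsilon)-\bar V=O(\epsilon)$.*

*(c) Let $d\ge2$ and vary the frequencies. For almost every constant $\omega\in\mathbb R^d$,*

$$\mathcal G(\epsilon)=\begin{cases}O(\epsilon^2),&d=2,\\ O\big(\epsilon^{1+3/d}|\log\epsilon|^8\big),&d\ge3,\end{cases}\tag{9}$$

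$$V(\epsilon)-\bar V=\begin{cases}O(\epsilon),&d\le4,\\ O\big(\epsilon^{\frac12+\frac5{2d}}|\log\epsilon|^4\big),&d\ge5.\end{cases}\tag{10}$$

*(d) Let $d\ge1$ and vary the frequencies as $\omega(t)=\omega_0(t)+\nu$, where $\omega_0$ is any smooth map. Then $\int_\Omega\mathcal G(\epsilon)\,d\nu=O(\epsilon)$ for every ball $\Omega\subset\mathbb R^d$.*

In (c), the exceptional set may depend on the fixed data, and the constants also depend on $\omega$. Part (d) allows passage through infinitely many resonances. Part (b) shows that the constant in [11, (15)], a multiple of $\lim\mathcal G(\epsilon)/\epsilon$, is zero.

The second theorem shows that the boundedness condition in Remark 2 cannot be dropped, and that no power of $\epsilon$ in (b) or (c) can be raised.

THEOREM 2. *(a) Assume (A) and (B), with $Q^0$ positive definite and $\mathsf A$ constant. If $e^{s\mathsf A}$ is unbounded for $s\ge0$, then $V(\epsilon)\to\infty$ for every $z_0$ outside a proper subspace.*

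*(b) For each $d\ge0$ there are data satisfying (A)–(C) for which, whatever the frequencies, $\mathcal G(\epsilon)=\epsilon^2/2$ and $V(\epsilon)-\bar V=\epsilon/2+O(\epsilon^2)$.*

*(c) For each $d\ge4$ there are data satisfying (A)–(C) such that, when the frequencies are varied,*
$$\limsup_{\epsilon\to0}\ \epsilon^{-1-3/d}\,\mathcal G(\epsilon)>0\tag{11}$$
*for a set of constant $\omega$ of positive measure. For each $d\ge6$ the same statement holds with (11) replaced by*
$$\limsup_{\epsilon\to0}\ \epsilon^{-\frac12-\frac5{2d}}\,|V(\epsilon)-\bar V|>0.\tag{12}$$

Section 3 contains the convergence estimates. Theorem 1 and Theorem 2(a) are proved in Section 4. The examples for Theorem 2(b) and (c) are constructed in Section 5.

## 3. Convergence of the optimality conditions.

Throughout, $C$ denotes a positive constant independent of $\epsilon$. The *averaging error* of $F$ and its maximum are
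$$\mathcal E_\epsilon F(t)=\int_0^t\tilde F(s,\theta_\epsilon(s))\,ds,\qquad M_\epsilon F=\max_{0\le t\le1}|\mathcal E_\epsilon F(t)|.$$

**3.1. Reduction to averaging errors.** Along the solution of $\bar{\mathbf P}$, define

$$F^x=\mathcal Ax+\mathcal Bv,\qquad F^p=\mathcal A^Tp+\mathcal Qx,\qquad H=p^TF^x+\tfrac12(x^T\mathcal Qx+v^TR^0v),\tag{13}$$

and put $\delta_\epsilon=|\mathcal E_\epsilon F^x|+|\mathcal E_\epsilon F^p|$.

PROPOSITION 3. *With $C$ independent of the frequencies,*

$$|\sigma_\epsilon(t)-\sigma(t,\theta_\epsilon(t))|\le C\big(\epsilon+\delta_\epsilon(t)+\delta_\epsilon(1)+\|\delta_\epsilon\|_{L^1}\big),\tag{14}$$
$$\mathcal G(\epsilon)\le C\big(\epsilon^2+\delta_\epsilon(1)^2+\|\delta_\epsilon\|_{L^2}^2\big),\tag{15}$$
$$|V(\epsilon)-\bar V-\mathcal E_\epsilon H(1)|\le C\big(\epsilon+(M_\epsilon F^x)^2+M_\epsilon F^p\big).\tag{16}$$

We first record the usual Fenchel–Young form of the duality gap. Write $|y|_R^2=y^TRy$.

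LEMMA 4. *We have $\chi_l\le V\le\chi_u$ and*

$$\mathcal G=\int_0^1\Delta(u_\epsilon)\,dt,\qquad\Delta(u)=\tfrac12|u|_R^2+h(\sigma_\epsilon)-\sigma_\epsilon^Tu.\tag{17}$$

*Moreover, $0\le\Delta(u_\epsilon)\le\frac12|\sigma_\epsilon-\sigma'|^2_{R^{-1}}$, where $\sigma'=R(R^0)^{-1}\sigma(t,\theta_\epsilon)$.*

*Proof.* Let $u$ be feasible, with state $z$. By (2) and (7), $\frac d{dt}(q_\epsilon^Tz)=-z_\epsilon^TQz-\sigma_\epsilon^Tu$. Integrating this and substituting for $q_\epsilon(0)^Tz_0$ in (8) gives
$$J(u)-\chi_l=\int_0^1\Big(\tfrac12|z-z_\epsilon|_Q^2+\Delta(u)\Big)dt+\tfrac12|z(1)-z_\epsilon(1)|_\Pi^2.$$
Since $\Delta(u)\ge0$ by the definition of $h$, the enclosure follows. The choice $u=u_\epsilon$ gives (17).

As $u_\epsilon=\operatorname{sat}(R^{-1}\sigma')$ and $R$ is diagonal, $(\sigma'-Ru_\epsilon)^T(u-u_\epsilon)\le0$ for every $u$ in the box. Hence
$$\begin{aligned}\Delta(u_\epsilon)&=\max_{\alpha\le u\le\beta}\Big((\sigma_\epsilon-Ru_\epsilon)^T(u-u_\epsilon)-\tfrac12|u-u_\epsilon|_R^2\Big)\\&\le\max_y\Big((\sigma_\epsilon-\sigma')^Ty-\tfrac12|y|_R^2\Big)=\tfrac12|\sigma_\epsilon-\sigma'|_{R^{-1}}^2.\qquad\square\end{aligned}$$

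*Proof of Proposition 3.* All functions of $\theta$ are evaluated at $\theta_\epsilon(t)$. Put $D=\operatorname{diag}(\Gamma,I)$ and $S_\epsilon=SD$, and introduce
$$Z=(x_\epsilon,y_\epsilon)=S_\epsilon^{-1}z_\epsilon,\qquad Y=(p_\epsilon,\eta_\epsilon)=S_\epsilon^Tq_\epsilon.$$
These variables satisfy

$$\dot Z=LZ+S_\epsilon^{-1}bu_\epsilon,\qquad\dot Y=-L^TY-S_\epsilon^TQS_\epsilon Z,\tag{18}$$

where
$$L=\epsilon^{-1}\operatorname{diag}(0,A_s)+D^TS^{-1}(\mathsf BS-\dot S)D.$$
The second term of $L$ is bounded uniformly in $\epsilon$ and $\omega$, and its upper left block is $\mathcal A+O(\epsilon)$. By (4),
$$S_\epsilon(1)^T\Pi S_\epsilon(1)=\operatorname{diag}(\bar\Pi,0)+O(\epsilon).$$

Since $A_s(t)$ is continuous with spectrum in the open left half-plane, the resolvent of $\epsilon\dot y=A_sy$ is bounded by $Ce^{-\gamma(t-s)/\epsilon}$ for $s\le t$ and some $\gamma>0$ (Flatto and Levinson [9]). Gronwall's lemma shows that $Z$, and then $Y$, is uniformly bounded. Thus $\eta_\epsilon(1)=O(\epsilon)$ and $p_\epsilon(1)=\bar\Pi x_\epsilon(1)+O(\epsilon)$. Variation of parameters in the second components of (18) gives
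$$|y_\epsilon(t)|\le C(\epsilon+e^{-\gamma t/\epsilon}),\qquad|\eta_\epsilon(t)|\le C\epsilon.$$

Let $\xi=x_\epsilon-x$ and $\xi'=p_\epsilon-p$. Up to terms whose $L^1$ norm is $O(\epsilon)$,

$$\dot\xi=\mathcal A\xi+\tilde F^x,\qquad\dot\xi'=-\mathcal A^T\xi'-\mathcal Q\xi-\tilde F^p,\tag{19}$$

with $\xi(0)=0$ and $\xi'(1)=\bar\Pi\xi(1)+O(\epsilon)$. Gronwall's lemma, applied forwards and then backwards, yields
$$|\xi(t)|\le C(\epsilon+\delta_\epsilon(t)+\|\delta_\epsilon\|_{L^1}),\qquad|\xi'(t)|\le C(\epsilon+\delta_\epsilon(t)+\delta_\epsilon(1)+\|\delta_\epsilon\|_{L^1}).$$
Since $\sigma_\epsilon=-(S_\epsilon^{-1}b)^TY=-\mathcal B^Tp_\epsilon+O(\epsilon)$, we obtain (14). Lemma 4 then gives (15).

For (16), let $\ell=\frac12(x^T\mathcal Qx+v^TR^0v)$. Expanding the cost about $x$,
$$\chi_u=\bar V+\int_0^1(\tilde\ell+x^T\mathcal Q\xi)\,dt+p(1)^T\xi(1)+O(\epsilon+\|\xi\|_\infty^2).$$
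By (6) and (19),
$$p(1)^T\xi(1)=\int_0^1\big(-\langle F^p\rangle^T\xi+p^T\mathcal A\xi+p^T\tilde F^x\big)dt+O(\epsilon).$$
Therefore
$$\chi_u=\bar V+\mathcal E_\epsilon H(1)+\int_0^1(\tilde F^p)^T\xi\,dt+O(\epsilon+\|\xi\|_\infty^2).$$
As $\|\dot\xi\|_{L^1}\le C$, integration by parts bounds the last integral by $CM_\epsilon F^p$. Finally $0\le\chi_u-V\le\mathcal G$ and $M_\epsilon F^p\le C$, so (16) follows from (15). ∎

**3.2. Bounds on the averaging errors.** For $r=1,2$, let $\mathcal F_r$ be the class of finite sums of functions $\phi_1\,(\phi_2)_+^r$. Here $y_+=\max(y,0)$, and $\phi_1,\phi_2$ are real trigonometric polynomials in $\theta$ with coefficients in $C^1[0,1]$.

PROPOSITION 5. *Let $F\in\mathcal F_r$.*

*(i) Under (C), $M_\epsilon F\to0$.*

*(ii) If $d=1$ and $\omega$ has no zero, then $M_\epsilon F=O(\epsilon)$.*

*(iii) If $d\ge2$, then for almost every constant $\omega$,*
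$$M_\epsilon F=\begin{cases}O(\epsilon),&d\le2r,\\O\big(\epsilon^{\frac12+\frac{2r+1}{2d}}|\log\epsilon|^4\big),&d\ge2r+1.\end{cases}$$

*(iv) If $\omega=\omega_0(t)+\nu$ and $\Omega$ is a ball, then $\sup_t\int_\Omega|\mathcal E_\epsilon F(t)|^2d\nu=O(\epsilon)$.*

The proof rests on two lemmas. Let $F_k(t)$ be the Fourier coefficients of $F$ in $\theta$. Put $\mu=r+\frac12$ and, for $k\neq0$,
$$a_k^2=\|F_k\|_{L^2}^2+|k|^{-2}\|\dot F_k\|_{L^2}^2.$$

LEMMA 6. *If $F\in\mathcal F_r$, then $\sum_{|k|\ge K}a_k^2\le CK^{-2\mu}$ for all $K>0$.*

*Proof.* Consider $f=\phi_1\mathbf 1_{\{\phi_2>0\}}$, where $\phi_1,\phi_2$ are trigonometric polynomials with coefficients continuous in $t$. On each coordinate circle, $\phi_2$ either vanishes identically or has a bounded number of zeros. Thus $f$ is bounded and has uniformly bounded variation on these circles. It follows that
$$\|f(t,\cdot+y\mathbf e_j)-f(t,\cdot)\|_{L^2}^2\le C|y|,$$
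where $\mathbf e_j$ are the coordinate vectors. Apply Parseval's identity, average over $0<y<2\sqrt d/K$, and sum over $j$. This gives $\sum_{|k|\ge K}|f_k(t)|^2\le C/K$.

Every weak derivative of $F$ of total order $r$, involving $t$ at most once, is a finite sum of such functions $f$. Hence $\sum_{|k|\ge K}|k|^{2r}a_k^2\le C/K$. □

For $k\in\mathbb Z^d\setminus\{0\}$, let $k'$ be the primitive integer vector of which $k$ is a positive multiple.

LEMMA 7. *Let $N,K\ge1$. For $K/2<|k|<2K$, let $G_k\in L^2(\mathbb R)$ vanish outside $[2K/N,2]$. Then, with $C$ depending only on the ball $\Omega$,*
$$\int_\Omega\Big|\sum_k\int G_k(s)e^{iNs\,k\cdot\nu}ds\Big|^2d\nu\le\frac CN\sum_k\frac{\|G_k\|_{L^2}^2}{|k'|}.$$

*Proof.* Choose a Schwartz function $\Psi\ge\mathbf 1_\Omega$ whose Fourier transform is supported in the open unit ball, and integrate the square against $\Psi$.

Suppose that $k'\ne l'$ and $s,s'\ge2K/N$. If $k$ and $l$ are not collinear, then $\operatorname{dist}(k,\mathbb Rl)=|k\wedge l|/|l|\ge1/(2K)$. If they have opposite directions, then $|sk-s'l|\ge s$. In both cases $N|sk-s'l|\ge1$, so the cross term of $k$ and $l$ vanishes.

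The marginals of $\Psi$ are bounded, uniformly in the direction. By Plancherel's theorem, the term with index $k$ therefore has squared norm at most $C\|G_k\|_{L^2}^2/(NK)$ in $L^2(\Psi\,d\nu)$. At most $2K/|k'|$ indices share the direction $k'$. The Cauchy–Schwarz inequality within each direction completes the proof. □

*Proof of Proposition 5.* Choose a smooth $\Phi$ with $0\le\Phi\le1$, equal to $1$ on the unit ball and supported in the open ball of radius $2$. For $K=1,2,4,\dots$, define $F^K$ by applying a Fourier multiplier to $\tilde F$: it is $\Phi(k)$ if $K=1$, and $\Phi(k/K)-\Phi(2k/K)$ otherwise. The spectrum of $F^K$ lies in $K/2<|k|<2K$. Since $F$ is Lipschitz,

$$\tilde F=\sum_KF^K,\qquad\|F^K\|_\infty\le C/K.\tag{20}$$

*Part (i).* By (20), it suffices to treat one term $F_k(t)e^{ik\cdot\theta}$ with $k\ne0$. The relatively open set $\{k\cdot\omega\neq0\}$ has full measure. Thus $F_k$ is an $L^1$ limit of smooth functions supported in this set. For each of these, integration by parts gives an averaging error $O(\epsilon)$, uniformly in $t$.

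*Part (ii).* The function $G(t,\theta)=\omega(t)^{-1}\int_0^\theta\tilde F(t,y)\,dy$ is periodic and $C^1$ in $\theta$, and Lipschitz in $t$. Hence $\tilde F(t,\theta_\epsilon)=\epsilon\frac d{dt}G(t,\theta_\epsilon)+O(\epsilon)$ almost everywhere, and we integrate.

*Part (iv).* Put $N=1/\epsilon\ge2$. We discard the pieces $F^K$ with $K>N$, and for $K\le N$ we discard the times $s<2K/N$. By (20), the total error is $O(N^{-1}\log N)$. Apply Lemma 7 to each remaining piece, absorbing $\exp(iNk\cdot\int_0^s\omega_0)$ and $\mathbf 1_{[0,t]}$ into $G_k$. By Lemma 6, its norm in $L^2(\Omega)$ is at most $CN^{-1/2}K^{-\mu}$. Summing over $K$ proves (iv).

*Part (iii), $d\le2r$.* Integration by parts and (20) give

$$M_\epsilon F\le C\epsilon\sum_{k\ne0}\frac{|k|\,a_k}{|k\cdot\omega|}.\tag{21}$$

By the Borel–Cantelli lemma, almost every $\omega$ satisfies

$$\inf_{k\ne0}|k|^d\,|k\cdot\omega|>0.\tag{22}$$

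For any ball $\Omega$,
$$\int_\Omega\min\Big\{\frac{|k|}{|k\cdot\omega|},|k|^{d+1}\Big\}d\omega\le C\log(2|k|).$$
Since $d/2<\mu$, Lemma 6 and the Cauchy–Schwarz inequality on dyadic shells give $\sum a_k\log(2|k|)<\infty$. Together with (22), this shows that the series in (21) converges for almost every $\omega$.

*Part (iii), $d\ge2r+1$.* Extend $F$ to $t\in[0,2]$ by reflection. For $N=2^j$, $j\ge1$, put
$$M_N^*(\omega)=\sup_{1/2\le\varrho\le1}\ \max_{t\in[0,2]\cap N^{-1}\mathbb Z}\ \Big|\int_0^t\tilde F(\varrho s,Ns\omega)\,ds\Big|.$$
If $N\le1/\epsilon\le2N$, rescaling time by $\varrho=\epsilon N$ gives $M_\epsilon F\le M_N^*+C/N$. We shall prove that

$$\int_\Omega M_N^*\,d\omega\le Cj^2N^{-1/2-\mu/d}.\tag{23}$$

Then $\sum_jj^{-4}N^{1/2+\mu/d}M_N^*$ is integrable on every ball and hence finite almost everywhere, which proves (iii).

Discard the same pieces and times as in part (iv). The error is $O(j/N)$, which is admissible because $d\ge2\mu$. What remains is the sum over $K\le N$ and over $k$ of

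$$\int_{I\cap[2K/N,2]}F_k^K(\varrho s)\,e^{iNs\,k\cdot\omega}ds,\qquad I=[0,t].\tag{24}$$

Put $K_*=N^{1/d}$. We split the sum according to the size of $k'$.

First let $|k'|\le K_*$. Uniformly in $\varrho$ and $I$, the term (24) is at most $Ca_k\min\{1,|k|/(N|k\cdot\omega|)\}$. The integral of this bound over $\Omega$ is at most $Ca_kj/N$. The number of such $k$ with $|k|<2K$ is at most $CK^d$. It is also at most
$$\sum_{0<|l|\le K_*}\frac{2K}{|l|}\le CKK_*^{d-1}.$$
By Lemma 6, the contribution of these terms to (23) is at most
$$\frac{Cj}N\sum_KK^{-\mu}\min\{K^d,KK_*^{d-1}\}^{1/2}\le\frac{Cj^2}NK_*^{d/2-\mu}=Cj^2N^{-1/2-\mu/d}.$$

Now let $X_{K,I}(\varrho,\omega)$ be the sum of (24) over $|k'|>K_*$, for fixed $K$ and an arbitrary interval $I$. It vanishes unless $K>K_*/2$. We use the Rademacher–Menshov decomposition. The dyadic subintervals of $[0,2]$ of length at least $1/N$ form $j+2$ levels, and each $[0,t]$ is a union of at most $j+2$ of them, without overlap. Combining this with the one-dimensional Sobolev inequality in $\varrho$,
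$$\sup_{\varrho,t}|X_{K,[0,t]}|^2\le Cj\sum_{I\text{ dyadic}}\int_{1/2}^1\big(K|X_{K,I}|^2+K^{-1}|\partial_\varrho X_{K,I}|^2\big)d\varrho.$$
Differentiation in $\varrho$ replaces $F_k^K(\varrho s)$ by $s\dot F_k^K(\varrho s)$. Lemma 7 applies to both terms, and the intervals of each level partition $[0,2]$. Thus
$$\int_\Omega\sup_{\varrho,t}|X_{K,[0,t]}|^2d\omega\le\frac{Cj^2K}{NK_*}\sum_{|k|>K/2}a_k^2\le\frac{Cj^2K^{1-2\mu}}{NK_*}.$$
Taking square roots and summing over $K>K_*/2$ gives $CjN^{-1/2}K_*^{-\mu}$. This proves (23). ∎

Remark 4. *The derivation of (21) applies to any smooth $F$. Hence $M_\epsilon F=O(\epsilon)$ whenever $\omega$ is constant and satisfies (22), and $F$ is either smooth or a trigonometric polynomial with $C^1$ coefficients.*

## 4. Proofs of main theorems.

**4.1. Proof of Theorem 1.** Let $y=(R^0)^{-1}\sigma$. The entries of $y$, $\mathcal A$, $\mathcal B$, $\mathcal Q$ and $F^p$ are trigonometric polynomials with $C^1$ coefficients. By (6) and (13),
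$$v_j=y_j-(y_j-\beta_j)_++(\alpha_j-y_j)_+,$$

$$H=p^T\mathcal Ax+\tfrac12x^T\mathcal Qx-\tfrac12\sum_jR_{jj}^0\big(y_j^2-(y_j-\beta_j)_+^2-(\alpha_j-y_j)_+^2\big).\tag{25}$$

Thus the components of $F^x$ and $F^p$ lie in $\mathcal F_1$, and $H\in\mathcal F_2$. None of these functions changes when the frequencies are varied.

Part (a) follows from Lemma 4, (15), (16) and Proposition 5(i).

In part (b), the averaging errors vanish if $d=0$, and they are $O(\epsilon)$ by Proposition 5(ii) if $d=1$. Now apply (15) and (16).

In part (c), estimate (9) follows from (15) and Proposition 5(iii) with $r=1$. That proposition also gives $(M_\epsilon F^x)^2=O(\epsilon)$, while $M_\epsilon F^p=O(\epsilon)$ by Remark 4. Hence (16) becomes

$$V(\epsilon)-\bar V=\mathcal E_\epsilon H(1)+O(\epsilon)\quad\text{for almost every }\omega.\tag{26}$$

Proposition 5(iii) with $r=2$ now gives (10).

Part (d) follows by integrating (15) over $\nu$ and using Proposition 5(iv). ∎

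**4.2. Proof of Theorem 2 part (a).** Unboundedness of $e^{s\mathsf A}$ gives a complex row vector $\ell\ne0$ with $\ell\mathsf A=\lambda\ell$, of one of two kinds. Either $\operatorname{Re}\lambda>0$, or $\operatorname{Re}\lambda=0$ and $\ell'\mathsf A=\lambda\ell'+\ell$ for some $\ell'$.

Suppose that $V(\epsilon)$ is bounded along a sequence $\epsilon\to0$. We show that $\ell z_0=0$. Along this sequence the optimal states satisfy $\dot z=\epsilon^{-1}\mathsf Az+g$, with $z$ and $g$ bounded in $L^2$.

In the first case,
$$\ell z_0=e^{-\lambda t/\epsilon}\ell z(t)-\int_0^te^{-\lambda s/\epsilon}\ell g(s)\,ds,$$
and the right side tends to $0$ in $L^1(0,1)$.

In the second case, put $\xi=e^{-\lambda t/\epsilon}\ell z$ and $\xi'=e^{-\lambda t/\epsilon}\ell'z$. Then $\xi$ is bounded in $W^{1,2}$, and
$$\int_0^t\xi\,ds=\epsilon(\xi'(t)-\xi'(0))+O(\epsilon)\to0\quad\text{in }L^2.$$
A subsequence of $\xi$ converges uniformly, and its limit must be zero. Hence $\ell z_0=\xi(0)=0$. ∎

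## 5. Construction of the examples.

**5.1. Example 1: proof of Theorem 2 part (b).** For $\epsilon\le1$, take
$$\dot z_1=0,\qquad\epsilon\dot z_2=z_1-z_2+\epsilon u,\qquad z_0=(1,1),\qquad|u|\le1,$$
with $Q=I$, $R=1$ and $\Pi=\operatorname{diag}(1,\epsilon)$. Then $v=0$, $\bar V=3/2$, $z_\epsilon\equiv(1,1)$ and $\chi_u=(3+\epsilon)/2$. The second component of $q_\epsilon$ is identically $\epsilon$, so (17) gives $\mathcal G=\epsilon^2/2$. The enclosure then gives $V-\bar V=\epsilon/2+O(\epsilon^2)$. For $d\ge1$, append $d$ uncoupled and uncontrolled oscillators at rest. ∎

**5.2. Example 2: proof of Theorem 2 part (c).** We drive $d$ oscillators with one scalar control. Their frequencies are detuned by $\epsilon\psi$, so that a near resonance of $\omega$ can become exact at a particular value of $\epsilon$.

The parameters are $c\in[d-\frac12,d-\frac14]$, $\vartheta\in\mathbb T^d$ and $\psi\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. Define
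$$g(\theta)=\sum_j\cos\theta_j-c,\qquad f_1=g_+\cos\theta_1,\qquad f_2=g_+^2.$$
On $\{g\ge0\}$ every $\cos\theta_j$ is at least $\frac12$, so $\langle f_1\rangle>0$.

Fix non-negative, non-zero functions $b_0,\varphi\in C_c^\infty(0,1)$ with $b_0>0$ on the support of $\varphi$. Let $a$ solve
$$\ddot a=\langle f_1\rangle b_0^2\,a,\qquad a(1)=0,\qquad\dot a(1)=-1.$$
Then $a(t)\ge1-t$. Put $w=b_0a$.

Identify $z_2$ with $\zeta\in\mathbb C^d$, and consider
$$\dot z_1=0,\quad z_1(0)=0,\qquad\epsilon\dot\zeta_j=i(\omega_j+\epsilon\psi_j)\zeta_j+\epsilon b_0u,\quad\zeta_j(0)=\dot a(0)e^{i\vartheta_j}.$$
Take $Q=I$, $R=1$, $\Pi=\operatorname{diag}(1,\epsilon I)$, $\alpha=cw$ and $\beta=dw+1$. For rationally independent $\omega$, assumptions (A)–(C) hold with $S=I$, and $\Gamma(\theta)$ multiplies $\zeta_j$ by $e^{i\theta_j}$.

The components of $x$ and $p$ belonging to $z_1$ vanish. For the others, the reduced equations are
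$$\dot x_j=i\psi_jx_j+b_0\langle e^{-i\theta_j}v\rangle,\qquad\dot p_j=i\psi_jp_j-x_j,\qquad p_j(1)=0,$$
with $\sigma=-b_0\operatorname{Re}\sum_je^{i\theta_j}p_j$. Put $\Theta=\theta+\vartheta+\psi t$. By symmetry $\langle e^{-i\theta_j}g_+\rangle=\langle f_1\rangle$, and substitution shows that the solution is

$$x_j=\dot a\,e^{i(\vartheta_j+\psi_jt)},\quad p_j=-a\,e^{i(\vartheta_j+\psi_jt)},\quad\sigma=w\,(c+g(\Theta)),\quad v=w\,(c+g_+(\Theta)).\tag{27}$$

Let $\Theta_\epsilon(t)=\vartheta+(\omega/\epsilon+\psi)t$. With the weights $w_1=\varphi b_0w$ and $w_2=w^2$, define
$$X_r(\epsilon)=\int_0^1w_r(t)\,\tilde f_r(\Theta_\epsilon(t))\,dt.$$

LEMMA 8. *Let $d\ge2$, $r\in\{1,2\}$ and $\kappa=r+\frac{d+1}2$. For some choice of $(\psi,c,\vartheta)$, the set of $\omega$ with $\limsup_{\epsilon\to0}\epsilon^{-\kappa/d}|X_r(\epsilon)|>0$ has positive measure.*

*Proof.* We first show that the Fourier coefficients of $f_r$ satisfy

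$$|\hat f_r(k)|\le C|k|^{-\kappa}\quad(k\neq0),\qquad\int|\hat f_r(k)|\,dc\ge C^{-1}|k|^{-\kappa}\quad(|k|\text{ large}).\tag{28}$$

The set $\mathcal D=\{g\ge0\}$ lies in $[-\pi/3,\pi/3]^d$, where the Hessian of $g$ is negative definite. It is therefore a smooth symmetric convex body with positive Gaussian curvature $\mathcal K$. Let $\mathbf e=k/|k|$, and let $\theta_\pm$ be the boundary points where the outer normal $\mathbf n$ equals $\pm\mathbf e$. For smooth $\phi$, the stationary phase formula [13, Section 7.7] states that
$$\int_{\partial\mathcal D}\phi\,e^{-ik\cdot\theta}dS=\Big(\frac{2\pi}{|k|}\Big)^{\frac{d-1}2}\Big(\sum_\pm\frac{\phi(\theta_\pm)}{\sqrt{\mathcal K(\theta_\pm)}}\,e^{-ik\cdot\theta_\pm\pm i\pi(d-1)/4}+O(|k|^{-1})\Big),$$
uniformly in smooth compact families. We also use the identity
$$\int_{\mathcal D}\phi\,e^{-ik\cdot\theta}d\theta=\frac i{|k|}\int_{\partial\mathcal D}\phi\,(\mathbf e\cdot\mathbf n)\,e^{-ik\cdot\theta}dS-\frac i{|k|}\int_{\mathcal D}(\partial_{\mathbf e}\phi)\,e^{-ik\cdot\theta}d\theta.$$

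Apply this identity repeatedly to $f_r|_{\mathcal D}$, until the volume term is $O(|k|^{-\kappa-1})$. The first $r$ boundary terms vanish, and $\partial_{\mathbf e}^rf_r(\theta_\pm)\ne0$. Hence
$$|k|^\kappa\hat f_r(k)=B_+e^{-i|k|\tau}+B_-e^{i|k|\tau}+O(|k|^{-1}),$$
where $\tau=\max_{\mathcal D}\mathbf e\cdot\theta$, and $B_\pm$ are smooth, nowhere zero functions of $(c,\mathbf e)$. This gives the first bound in (28). Since $\partial_c\tau=-1/|\nabla g(\theta_+)|\neq0$, the cross term in the squared modulus has integral $O(|k|^{-1})$ over $c$. Thus $\int|\hat f_r(k)|^2dc\ge C^{-1}|k|^{-2\kappa}$ for large $|k|$. Together with the first bound, this gives the second.

Now fix a rationally independent $\omega$; constants may depend on it. For large $K$, let $k$ minimise $|k\cdot\omega|$ over $0<|k|\le K$, with its sign chosen so that $k\cdot\omega>0$. Dirichlet's theorem gives $k\cdot\omega\le CK^{1-d}\le C|k|^{1-d}$, and $|k|\to\infty$ as $K\to\infty$. One choice of $\psi$ satisfies $-k\cdot\psi\ge|k|/\sqrt d$ for infinitely many of these $k$. For each such $k$, put

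$$\epsilon=-\frac{k\cdot\omega}{k\cdot\psi},\qquad\text{so that}\qquad0<\epsilon\le C|k|^{-d},\qquad k\cdot(\omega/\epsilon+\psi)=0.\tag{29}$$

Regard $X_r(\epsilon)$ as a function of $(c,\vartheta)$, with normalised Lebesgue measure. Its Fourier coefficient in $\vartheta$ of index $l\ne0$ is

$$\hat f_r(l)\int_0^1w_r(t)\,e^{il\cdot(\omega/\epsilon+\psi)t}dt.\tag{30}$$

The integral of $w_r$ is bounded below uniformly in $c$. Taking $l=k$ and using (28) and (29), we obtain $\|X_r(\epsilon)\|_{L^1}\ge C^{-1}|k|^{-\kappa}$.

For an upper bound, use the norm $\|l\|=|l|+|l\cdot\omega|/\epsilon$ on $\mathbb R^d$. Since $w_r\in C_c^\infty(0,1)$, with bounds uniform in $c$, the modulus of (30) is at most
$$C|l|^{-\kappa}\big(1+|l\cdot(\omega/\epsilon+\psi)|\big)^{-\kappa}\le C\|l\|^{-\kappa}.$$
Every integer vector $l\ne0$ has $|l|>|k|$ or $|l\cdot\omega|\ge k\cdot\omega$. In either case $\|l\|\ge|k|/\sqrt d$. Comparing volumes of balls in this norm, at most $(1+2\sqrt d\,\varrho/|k|)^d$ integer vectors have $\|l\|\le\varrho$. Since $2\kappa>d$, Parseval's identity gives $\|X_r(\epsilon)\|_{L^2}\le C|k|^{-\kappa}$.

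By the Paley–Zygmund inequality and (29), we have $|X_r(\epsilon)|\ge C^{-1}\epsilon^{\kappa/d}$ on a set of $(c,\vartheta)$ of measure at least $C^{-1}$. The points lying in infinitely many of these sets form a set of positive measure. This holds for almost every $\omega$, with one of $2d$ choices of $\psi$. Since $X_r$ is continuous in all its arguments, the upper limit is measurable, and Fubini's theorem completes the proof. □

*Proof of (12).* By (25) and (27), $H$ is a trigonometric polynomial minus $\frac12w^2f_2(\Theta)$. Remark 4 and (26) give
$$V(\epsilon)-\bar V=-\tfrac12X_2(\epsilon)+O(\epsilon)$$
for almost every $\omega$. Apply Lemma 8 with $r=2$. For $d\ge6$ we have $\kappa/d=\frac12+\frac5{2d}<1$, so the term $O(\epsilon)$ is negligible.

*Proof of (11).* Choose the parameters from Lemma 8 with $r=1$, and let $\omega$ satisfy (22). With $p_\epsilon$ as in (18), put
$$\xi_j=e^{-i(\vartheta_j+\psi_jt)}(p_{\epsilon,j}-p_j).$$
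In this example the equations (19) have no remainder terms, and $\sigma_\epsilon=-\mathcal B^Tp_\epsilon$. Hence $\xi_j$ and $\dot\xi_j$ are uniformly bounded, and along $\theta_\epsilon$,

$$\sigma-\sigma_\epsilon=b_0\operatorname{Re}\sum_je^{i\Theta_{\epsilon,j}}\xi_j,\qquad\operatorname{Re}\ddot\xi_1=-b_0w\big(c\cos\Theta_{\epsilon,1}+\tilde f_1(\Theta_\epsilon)\big).\tag{31}$$

The functions $\cos\theta_j,\sin\theta_j$ are linearly independent on every open set. We can therefore choose a real $\rho\in C_c^\infty(\{g>0\})$ with $\langle\rho e^{i\theta_1}\rangle=1$ and $\langle\rho e^{i\theta_j}\rangle=0$ for $j\ge2$.

Consider the times with $t\in\operatorname{supp}\varphi$ and $\Theta_\epsilon(t)\in\operatorname{supp}\rho$. There, $\sigma$ stays a fixed distance inside $(\alpha,\beta)$. By (14) and Proposition 5(i), $\sigma_\epsilon$ also lies in $(\alpha,\beta)$ for small $\epsilon$. At these times the integrand of (17) equals $\frac12(\sigma-\sigma_\epsilon)^2$. The Cauchy–Schwarz inequality gives
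$$\Big|\int_0^1\ddot\varphi\,\rho(\Theta_\epsilon)\operatorname{Re}\sum_je^{i\Theta_{\epsilon,j}}\xi_j\,dt\Big|\le C\sqrt{\mathcal G(\epsilon)}.$$

By Remark 4 and integration by parts, we may replace $\rho(\Theta_\epsilon)e^{i\Theta_{\epsilon,j}}$ by its mean at a cost of $O(\epsilon)$. Using (31) and Remark 4 once more, the integral then becomes
$$\int_0^1\ddot\varphi\operatorname{Re}\xi_1\,dt=\int_0^1\varphi\operatorname{Re}\ddot\xi_1\,dt=-X_1(\epsilon)+O(\epsilon).$$
Thus $|X_1(\epsilon)|\le C\sqrt{\mathcal G(\epsilon)}+C\epsilon$. For $d\ge4$ we have $\kappa/d=\frac12+\frac3{2d}<1$, so Lemma 8 yields (11). ∎

## 6. Conclusion.

Under (A)–(C), one reduced problem and one forward and backward integration of the full system give an enclosure of $V(\epsilon)$ that shrinks to a point, even when fast modes are undamped. In the setting of [11], its width is $O(\epsilon^2)$. For almost every constant frequency vector, the best exponents are $\min\{2,1+3/d\}$ for the width and $\min\{1,1/2+5/(2d)\}$ for the error of the reduced value. We have not optimised the logarithmic factors. For several time-dependent frequencies, we have proved convergence under (C), but a rate only in the mean over frequency shifts.
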